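# An Explicit Placement-Oblivious Downlink Code for Distributed Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed multi-task learning (DMTL) with a non-linear global update, each of $K$ workers must learn the local updates of all $N$ data batches through a central server. Cheng, Wang, Zhang and Wu proposed to attain the minimum communication loads with a downlink matrix that is fixed before the data placement, and stated that any maximum distance separable (MDS) matrix over a field with more than $N(K-1)$ elements will do. We study what such a placement-oblivious design really costs. For $3\le K\le 2^{N/2}$, zero-error oblivious schemes, linear or not, that attain the minimum uplink load on all placements satisfying their condition need local updates of at least $(K-1)(N-O(\log N))$ bits. With their $K-1$ packets, the field must therefore be exponential in $N$. Our main result is that polynomial length suffices for an explicit scheme. We construct one matrix, deterministically and in polynomial time from $N$ and $K$ alone, that attains exactly the minimum uplink and downlink loads for every placement. It uses at most $N(K-1)^3$ packets and local updates of $O(N^3K^7\log NK)$ bits. The construction also gives explicit higher-order MDS array codes whose symbols have polynomially many bits. The explicit scalar codes known to us need exponentially many.

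## I. Introduction

Workers in a distributed learning system exchange long vectors in every iteration, and this exchange often dominates the running time. When data batches are replicated, coding can use the replicas to reduce the traffic [2]. For multi-task learning with a non-linear global update, coded schemes were given in [3], [4]. They are optimal under symmetric placements.

The uplink of this system is an instance of communication for omniscience, also called cooperative data exchange. Its minimum load is known for every placement [5], [6], and linear codes designed for the given placement attain it [7], [8], [9]. Cheng, Wang, Zhang and Wu [1] proposed a design with a stronger feature. They first fix a downlink matrix $\mathbf B$, and each worker then derives its encoder from $\mathbf B$ and its own storage set. The server learns the same linear function for all placements with the same load, so the code need not be redesigned when the data move. We call such schemes *placement-oblivious*. According to [1, Lemma 4], every MDS matrix works for all placements that satisfy a Hall-type condition. The same null-space approach has since been used for linearly separable computation [10].

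The MDS property is in fact too weak for this purpose. What is needed is a form of the higher-order MDS property of Brakensiek, Gopi and Makam [11], [12]. Random matrices over exponentially large fields have it, and exponential alphabets are necessary already for order three [13], [14]. Explicit constructions have been much harder to find. The general one in [13] has length $n$, dimension $k$ and order $\ell$ over a field of size $n^{(\ell k)^{O(\ell k)}}$, so one symbol takes exponentially many bits. Folded Reed–Solomon codes are explicit and have short symbols, but their known guarantees give up a small amount of rate [15], [16], [17]. They do not yield the exact minimum load.

In this paper we obtain an explicit and exactly optimal oblivious scheme with local updates of polynomial length. Our contributions are as follows.

- We construct, in deterministic polynomial time, a matrix that depends only on $N$ and $K$. Its upper left submatrices attain both minimum loads for every placement, whether or not the condition of [1] holds. The price is a finer packetization, with at most $N(K-1)^3$ packets in place of $K-1$.
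- We prove that oblivious schemes with the minimum uplink load, even non-linear ones, need local updates of $\Omega(NK)$ bits when $3\le K\le 2^{N/2}$. Hence the field size stated in [1] cannot suffice in general. We also give a three-worker system on which the Vandermonde matrix of [1] fails over every field. The optimal load values in [1] are not affected.
- We obtain explicit array codes that are exactly MDS of order $\ell$, with symbols of $O(n^3\ell^6\log n\ell)$ bits. To our knowledge, no explicit construction with polynomially many bits per symbol was known for general length, dimension and order. Our codes are not scalar, and we do not solve the scalar problem.

The construction combines two known tools. The first is the folded Wronskian of Guruswami and Kopparty [15], used with the partition argument of Chen and Zhang [16]; see [17] for its use as a substitute for generic matrices. The second is that ranks over a division algebra are multiples of its degree. Ivanyos, Qiao and Subrahmanyam used this fact to round ranks [18], and it appears in the hitting sets of [19]. Our step is a single explicit deformation of the folded code that removes the loss for all placements at once. The lower bound adapts the counting argument of [13].

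Section II describes the system and the known results. Section III states our results, compares them with earlier ones, and gives an example. Section IV proves the main theorem, and Section V concludes. The remaining proofs are in the appendices.

*Notation.* We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. Logarithms are to base two. A *block matrix* is a matrix made of $s\times s$ blocks, where $s$ is fixed in Theorem 1. The kernel of $\mathbf M$ is $\ker\mathbf M=\{\mathbf x:\mathbf M\mathbf x=\mathbf 0\}$.

## II. Problem Formulations

### A. The Distributed Multi-Task Learning System

There are $K\ge2$ workers and $N$ batches. Worker $k$ stores the batches in $\mathcal Z_k\subseteq[N]$, and every batch is stored at least once. Let $r_k=|\mathcal Z_k|$ and $\mathcal Z_{\mathcal T}=\bigcup_{k\in\mathcal T}\mathcal Z_k$. Batch $n$ yields a local update $\mathbf v_n\in\mathbb F_q^E$, so worker $k$ knows $\mathcal V_k=(\mathbf v_n)_{n\in\mathcal Z_k}$.

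- **Uplink Process:** Worker $k$ sends a function $\mathbf X_k\in\mathbb F_q^{T_k}$ of $\mathcal V_k$ to the server.
- **Downlink Process:** The server broadcasts a function $\mathbf X\in\mathbb F_q^{T}$ of $(\mathbf X_1,\dots,\mathbf X_K)$. Every worker $k$ must recover $\mathbf v=(\mathbf v_1,\dots,\mathbf v_N)$ from $\mathbf X$ and $\mathcal V_k$, for every value of $\mathbf v$.

The loads are $L_{\rm up}=\sum_kT_k/E$ and $L_{\rm down}=T/E$. A local update has $E\log q$ bits.

**Definition 1.** Consider a collection of schemes with common $K,N,q,E$, one for each placement in some class. It is *placement-oblivious* if, for each value of the uplink load, there is a map $\Phi$ such that $(\mathbf X_1,\dots,\mathbf X_K)$ and $\Phi(\mathbf v)$ determine each other in every scheme with that load.

In [1], $\Phi$ is multiplication by the downlink matrix $\mathbf B$.

### B. Existing Results

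**Lemma 1** ([3], [5]). Every scheme satisfies
$$
L_{\rm up}\ge L_{\rm up}^*:=\max_{\mathcal Q}\frac{1}{|\mathcal Q|-1}\sum_{\mathcal T\in\mathcal Q}\bigl(N-|\mathcal Z_{\mathcal T}|\bigr),\qquad
L_{\rm down}\ge L^*_{\rm down}:=N-\min_k r_k, \tag{1}
$$
where $\mathcal Q$ ranges over the partitions of $[K]$ with at least two parts.

Indeed, the workers outside $\mathcal T$ must together send at least $(N-|\mathcal Z_{\mathcal T}|)E$ symbols, and summing over $\mathcal T\in\mathcal Q$ gives the first bound. The second holds because worker $k$ lacks $(N-r_k)E$ symbols. Note that $L^*_{\rm down}\le L^*_{\rm up}\le N$.

Following [1], let
$$
d_k=N+(K-1)r_k-\sum_{j}r_j,\qquad S_0=\sum_kd_k=KN-\sum_kr_k .
$$
Then $S_0-d_k=(K-1)(N-r_k)$.

**Condition 1.** Every nonempty $\mathcal T\subseteq[K]$ satisfies $(K-1)(N-|\mathcal Z_{\mathcal T}|)\le S_0-\sum_{k\in\mathcal T}d_k$.

In [1] the inequality is displayed for $\mathcal T=[k]$, but the matching argument there uses it for arbitrary subsets, so we impose it for all of them. Summing it over the parts of a partition shows that the partition into singletons is a maximizer in (1). Thus $L^*_{\rm up}=S_0/(K-1)$ under Condition 1.

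We also use the following formula, in Appendix D only.

**Lemma 2** (Generic intersections [12]). Let $\mathbf G$ be an $S\times n$ matrix of independent indeterminates over any field, and let $\mathcal P_1,\dots,\mathcal P_\ell\subseteq[n]$ have size at most $S$. The column spans of $\mathbf G([S],\mathcal P_1),\dots,\mathbf G([S],\mathcal P_\ell)$ intersect in dimension
$$
g=\max_{\mathcal Q}\Bigl(\sum_{\mathcal T\in\mathcal Q}\Bigl|\bigcap_{i\in\mathcal T}\mathcal P_i\Bigr|-(|\mathcal Q|-1)S\Bigr), \tag{2}
$$
where $\mathcal Q$ ranges over all partitions of $[\ell]$, including the one with a single part.

A matrix over a field is *MDS of order $\ell$* if its column spans obey (2) for all such sets. Order two is the usual MDS property.

## III. Main Results

### A. Optimality Results

Given $K$ and $N$, let
$$
s=N(K-1)^2,\qquad q_0=\text{the least power of two above }N(K-1)s,\qquad q=q_0^{s^2}. \tag{3}
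$$
For every placement there is a $t\in[K-1]$ such that $tL^*_{\rm up}$ is an integer, by (1). Under Condition 1 we take $t=K-1$. Split each local update into $ts$ packets, and list all packets batch by batch in a vector $\widehat{\mathbf v}$. For a block matrix $\mathbf B$, let $\mathbf B^{(a)}$ consist of its first $a$ block rows and its first $Nt$ block columns.

**Theorem 1** (Explicit optimal scheme). For $K\ge2$ and $N\ge1$, a square matrix $\mathbf B$ of order $N(K-1)s$ over $\mathbb F_q$ can be computed from $N$ and $K$, deterministically and in time polynomial in $N$ and $K$, with the following property. Take any placement, any $t\in[K-1]$ for which $S=tL^*_{\rm up}$ is an integer, and any $E$ divisible by $ts$. Then there is a linear scheme with loads $L^*_{\rm up}$ and $L^*_{\rm down}$ in which

1. the uplink messages and $\mathbf B^{(S)}\widehat{\mathbf v}$ determine each other;
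2. the server broadcasts $\mathbf B^{(\lambda)}\widehat{\mathbf v}$, where $\lambda=tL^*_{\rm down}$.

If Condition 1 holds and $t=K-1$, the encoder of worker $k$ depends only on $\mathbf B$, $\mathcal Z_k$ and $\sum_jr_j$. For $E=ts$, a local update has $ts^3\log q_0=O(N^3K^7\log NK)$ bits.

**Remark 1** (Key idea). The scheme is optimal when a certain block matrix $\mathbf D$, built from $\mathbf B$ and the placement, has trivial kernel. We proceed in two steps.

- For a Vandermonde matrix cut into $s\times s$ blocks, the kernel of $\mathbf D$ may be nontrivial. However, its dimension is at most $N(K-1)(K-2)$, however large $s$ is.
- We conjugate every block by a fixed matrix and multiply its entries below the diagonal by a parameter. For an indeterminate parameter, this cannot enlarge the kernel, and it forces the kernel dimension to be a multiple of $s$.

Since $s>N(K-1)(K-2)$, the kernel becomes trivial. The determinants involved have polynomial degree in the parameter, so one field element of larger degree serves all placements.

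The next result shows that the length of the local updates must grow at least linearly in $N$. Here $q$ and $E$ are arbitrary.

**Theorem 2** (Lower bound). Let $K\ge3$ and $N\ge4$. Consider schemes, possibly non-linear, with common $q$ and $E$, one for each placement satisfying Condition 1. Suppose that each has uplink load $L^*_{\rm up}$.

(a) If they are placement-oblivious, then
$$
q^{E/(K-1)}\ \ge\ \binom{N-1}{\lfloor (N-1)/2\rfloor}-K+2. \tag{4}
$$

(b) Suppose instead that $K\ge4$, that each scheme has downlink load $L^*_{\rm down}$, and that the broadcast is a function of $\mathbf v$ that depends on the placement only through the two loads. Then
$$
q^{E}\ \ge\ \binom{N-2}{\lfloor (N-2)/2\rfloor}-1 .
$$

For $K\le2^{N/2}$, (4) gives $E\log q\ge(K-1)(N-O(\log N))$. A linear scheme with $K-1$ packets also works for $E=K-1$, so (4) is then a lower bound on $q$ itself. Part (b) shows that $\Omega(N)$ bits are needed even if only the broadcast is fixed.

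For comparison, we record what the standard random construction gives.

**Proposition 1.** If $q>2^{NK+1}N(K-1)^2$, there is a matrix over $\mathbb F_q$ that yields placement-oblivious schemes with $K-1$ packets and both minimum loads for all placements satisfying Condition 1.

For these placements and each fixed $K\ge3$, the least possible length of a local update in an optimal oblivious scheme is therefore $\Theta(N)$ bits. Proposition 1 does not provide an efficient deterministic construction.

Finally, the matrix of Theorem 1 is of interest as a code.

**Corollary 1** (Explicit higher-order MDS array codes). Let $\mathbf B$ be the matrix of Theorem 1 for $N=n$ and $K=\ell\ge2$, and take $t=1$. Let $S\in[n]$, and let $\mathcal P_1,\dots,\mathcal P_\ell\subseteq[n]$ have size at most $S$. If $\mathcal B_i$ is the span of the block columns of $\mathbf B^{(S)}$ indexed by $\mathcal P_i$, then
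$$
\dim(\mathcal B_1\cap\dots\cap\mathcal B_\ell)=sg,
$$
with $g$ as in (2). A symbol of the code generated by $\mathbf B^{(S)}$ is an element of $\mathbb F_q^s$ and has $O(n^3\ell^6\log n\ell)$ bits.

### B. Numerical Results

Table I compares oblivious schemes that attain both minimum loads for all placements satisfying Condition 1.

**Table I: Length of a local update**

| Downlink matrix | Packets | Bits per local update | Construction |
|---|---|---|---|
| Random (Proposition 1) | $K-1$ | $O(NK^2)$ | randomized |
| Scalar code of order $K$ from [13] | $K-1$ | exponential in $N$ | explicit |
| Theorem 1 | $N(K-1)^3$ | $O(N^3K^7\log NK)$ | deterministic polynomial time |
| Lower bound, for $3\le K\le2^{N/2}$ | any | $(K-1)(N-O(\log N))$ | – |

With $K-1$ packets, the gap between (4) and the field size stated in [1] appears early. For $(K,N)=(3,7)$, $(4,10)$ and $(4,20)$, [1] asks only for $q>14$, $q>30$ and $q>60$. By (4), no downlink matrix serves all placements satisfying Condition 1 unless $q\ge19$, $q\ge124$ and $q\ge92376$, respectively.

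### C. An Example

Let $K=3$, $N=5$ and
$$
\mathcal Z_1=\{1,2,4,5\},\qquad \mathcal Z_2=\{2,3,4\},\qquad \mathcal Z_3=\{1,3,5\}.
$$
Then $(d_1,d_2,d_3)=(3,1,1)$ and $S_0=5$. Any two workers together store everything, so Condition 1 holds. We have $L^*_{\rm up}=5/2$ and $L^*_{\rm down}=2$.

*The Vandermonde matrix fails.* As in [1], take the matrix $(w^{ij})$ with $i\in[0:4]$ and $j\in[10]$, where $w$ has order at least ten. Batch $n$ occupies columns $n$ and $n+5$. A combination of the rows is a polynomial of degree at most four, evaluated at $w,\dots,w^{10}$. A worker can send it only if it vanishes on the columns of the batches that the worker lacks.

Put $Q_j=(x-w^j)(x-w^{11-j})$. Worker 1 can send the multiples of $Q_3$, worker 2 can send $Q_1Q_5$, and worker 3 can send $Q_2Q_4$. Every $Q_j$ lies in the span of $x$ and $u=x^2+w^{11}$. Hence the four polynomials
$$
xQ_3,\qquad uQ_3,\qquad Q_1Q_5,\qquad Q_2Q_4
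$$
lie in the three-dimensional span of $x^2,xu,u^2$. The five transmissions thus have rank at most four, over every field. This contradicts [1, Lemma 4].

*The deformation on one block.* Take $s=2$ and $\mathbb F_4=\mathbb F_2(\omega)$ for illustration. With $\boldsymbol\Lambda=\begin{pmatrix}1&\omega\\1&\omega^2\end{pmatrix}$, we conjugate a singular block and then multiply its lower entry by $y$:
$$
\boldsymbol\Lambda\begin{pmatrix}1&0\\0&0\end{pmatrix}\boldsymbol\Lambda^{-1}
=\begin{pmatrix}\omega^2&\omega\\ \omega^2&\omega\end{pmatrix}
\ \longmapsto\ \begin{pmatrix}\omega^2&\omega\\ y\omega^2&\omega\end{pmatrix}.
$$
The new determinant is $1+y$. The kernel had dimension smaller than $s$, and it has disappeared.

*The proposed scheme.* For the system above, Theorem 1 uses $t=2$ and $s=20$, that is, 40 packets per batch. Before the deformation the kernel has dimension at most $10$, and afterwards it is trivial. The workers send $60$, $20$ and $20$ packets, and the server broadcasts $80$. The loads are $5/2$ and $2$.

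## IV. Proof of Theorem 1

### A. Downlink Matrix $\mathbf B$

With the parameters in (3), we have $\mathbb F_{q_0}\subseteq\mathbb F_{q_0^s}\subseteq\mathbb F_q$. Choose

- a primitive element $w$ of $\mathbb F_{q_0}$;
- a basis $\beta_0,\dots,\beta_{s-1}$ of $\mathbb F_{q_0^s}$ over $\mathbb F_{q_0}$;
- an element $\theta\in\mathbb F_q$ of degree $s^2$ over $\mathbb F_{q_0}$.

Let $\boldsymbol\Lambda(i,j)=\beta_j^{q_0^i}$ for $i,j\in[0:s-1]$. This Moore matrix is invertible because the $\beta_j$ form a basis.

For a block matrix $\mathbf M$ over $\mathbb F_{q_0}$, its *twist* $\mathbf M\langle y\rangle$ is defined block by block. Replace each block $\mathbf H$ by $\boldsymbol\Lambda\mathbf H\boldsymbol\Lambda^{-1}$, and multiply the entries strictly below the diagonal of that block by $y$. Twisting commutes with selecting, rearranging and negating blocks, and it keeps zero blocks zero.

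**Lemma 3** (Rounding). Let $\mathbf M$ be a block matrix over $\mathbb F_{q_0}$ with at most $s$ block columns. If $\dim\ker\mathbf M<s$, then $\mathbf M\langle\theta\rangle$ has full column rank.

The proof is in Appendix A. We now define
$$
\mathbf V=(w^{ij})_{i,j\in[0:N(K-1)s-1]},\qquad \mathbf B=\mathbf V\langle\theta\rangle. \tag{5}
$$

This takes deterministic polynomial time. Shoup's algorithm [20] finds an irreducible binary polynomial of degree $s^2\log q_0$. It defines $\mathbb F_q$, and its root serves as $\theta$. The two subfields and the basis are found by linear algebra over $\mathbb F_2$. The element $w$ is found by exhaustive search, since $q_0\le2N^2(K-1)^3$.

The points $w^j$ in (5) are distinct. So any $a$ block columns of $\mathbf V$, restricted to the first $a$ block rows, form an invertible Vandermonde matrix. Since $a\le N(K-1)\le s$, Lemma 3 gives the following.

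**(MDS)** Any $a$ block columns of $\mathbf B$, restricted to the first $a$ block rows, form an invertible matrix.

### B. Invertible Matrix $\mathbf A$

Fix a placement, an integer $t\in[K-1]$, and an integer $S$ with
$$
tL^*_{\rm up}\le S\le Nt. \tag{6}
$$
Batch $n$ occupies the block columns $[(n-1)t+1:nt]$. Let $\mathbf B_k$ consist of the block columns of $\mathbf B^{(S)}$ that belong to batches outside $\mathcal Z_k$. As in [1], consider
$$
\mathbf D(\mathbf B)=\begin{pmatrix}\mathbf B_1&&&-\mathbf B_K\\&\ddots&&\vdots\\&&\mathbf B_{K-1}&-\mathbf B_K\end{pmatrix}. \tag{7}
$$
Define $\mathbf D(\mathbf V)$ in the same way, so that $\mathbf D(\mathbf B)=\mathbf D(\mathbf V)\langle\theta\rangle$.

**Lemma 4** (Small kernel). Under (6), $\dim\ker\mathbf D(\mathbf V)\le N(K-1)(K-2)$.

The proof is in Appendix B. By (1) for the partition into singletons, the number of block columns in (7) is
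$$
\sum_kt(N-r_k)\le(K-1)S\le N(K-1)^2=s.
$$
Also $N(K-1)(K-2)<s$. Lemmas 3 and 4 therefore show that $\mathbf D(\mathbf B)$ has full column rank.

Let $\mathcal B_k$ be the column span of $\mathbf B_k$. A nonzero vector in all the $\mathcal B_k$ would give a nonzero element of $\ker\mathbf D(\mathbf B)$. Hence
$$
\mathcal B_1\cap\dots\cap\mathcal B_K=\{\mathbf 0\}. \tag{8}
$$
Let $\mathcal A_k=\{\mathbf a:\mathbf a\mathbf B_k=\mathbf 0\}$. Taking annihilators in (8) gives $\mathcal A_1+\dots+\mathcal A_K=\mathbb F_q^{Ss}$. We can thus choose matrices $\mathbf A_k$ with rows in $\mathcal A_k$ that stack to an invertible matrix $\mathbf A$ of order $Ss$.

Suppose that Condition 1 holds, $t=K-1$ and $S=S_0$. By (MDS),
$$
\dim\mathcal A_k=s\bigl(S_0-(K-1)(N-r_k)\bigr)=sd_k .
$$
These dimensions add up to $Ss$, so the sum is direct. Each worker may then take any basis of $\mathcal A_k$ as the rows of $\mathbf A_k$. This choice requires only $\mathbf B$, $\mathcal Z_k$ and $S_0=KN-\sum_jr_j$.

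### C. Uplink and Downlink Processes

Take $S=tL^*_{\rm up}$ and $\lambda=tL^*_{\rm down}\le S$. The scheme is as follows.

**Algorithm 1.**

1. Worker $k$ sends $\mathbf X_k=\mathbf A_k\mathbf B^{(S)}\widehat{\mathbf v}$.
2. The server applies $\mathbf A^{-1}$ to the stacked messages and obtains $\mathbf B^{(S)}\widehat{\mathbf v}$.
3. The server broadcasts the first $\lambda s$ of these packets, namely $\mathbf B^{(\lambda)}\widehat{\mathbf v}$.
4. Worker $k$ subtracts the contribution of $\mathcal V_k$ from the first $t(N-r_k)s$ broadcast packets and solves for its missing packets.

Step 1 involves only packets in $\mathcal V_k$, because $\mathbf A_k\mathbf B_k=\mathbf 0$. Step 4 succeeds by (MDS), because $t(N-r_k)\le\lambda$. Each packet has $E/(ts)$ symbols, so
$$
L_{\rm up}=\frac{Ss}{ts}=L^*_{\rm up},\qquad L_{\rm down}=\frac{\lambda s}{ts}=L^*_{\rm down}.
$$
Finally, an element of $\mathbb F_q$ has $s^2\log q_0$ bits, and $ts^3\le N^3(K-1)^7$. This proves Theorem 1. $\square$

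## V. Conclusion

Fixing the downlink matrix before the placement does not increase either communication load, but it requires long local updates. For $3\le K\le2^{N/2}$ they must have $\Omega(NK)$ bits, and an explicit twisted Vandermonde matrix achieves polynomial length for every placement. Two questions remain open. One is to close the gap between $\Omega(NK)$ and the non-explicit bound $O(NK^2)$ under Condition 1. The other is to find an explicit construction of polynomial length with only $K-1$ packets.

## Appendix A: Proof of Lemma 3

Let $y$ be an indeterminate and $\mathbb L=\mathbb F_{q_0^s}(y)$. Let $\sigma$ be the automorphism of $\mathbb L$ that raises constants to the power $q_0$ and fixes $y$. It has order $s$ and preserves the degree of a rational function. We apply it to matrices entrywise. Indices inside a block lie in $[0:s-1]$ and are read modulo $s$.

*Step 1: a symmetry of twisted blocks.* Applying $\sigma$ to $\boldsymbol\Lambda$ shifts its rows cyclically. If $\mathbf H$ is a block over $\mathbb F_{q_0}$, then $\mathbf G=\boldsymbol\Lambda\mathbf H\boldsymbol\Lambda^{-1}$ therefore satisfies
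$$
\sigma(\mathbf G(i,j))=\mathbf G(i+1,j+1). \tag{9}
$$
Define the $s\times s$ matrix $\boldsymbol\Pi$ by $\boldsymbol\Pi(x_0,\dots,x_{s-1})^\top=(x_1,\dots,x_{s-1},yx_0)^\top$. Then $\sigma(\boldsymbol\Pi)=\boldsymbol\Pi$ and $\boldsymbol\Pi^s=y\mathbf I$. We claim that
$$
\sigma(\mathbf H\langle y\rangle)=\boldsymbol\Pi\,\mathbf H\langle y\rangle\,\boldsymbol\Pi^{-1}. \tag{10}
$$
The $(i,j)$ entry on the right is the $(i+1,j+1)$ entry of $\mathbf H\langle y\rangle$, multiplied by $y$ if $i=s-1$ and divided by $y$ if $j=s-1$. It equals $\mathbf G(i+1,j+1)$ times the following factor:

- if $i,j<s-1$, the factor is $y$ when $i>j$ and $1$ otherwise;
- if $j<i=s-1$, the factor is $y$;
- if $i<j=s-1$, the factor is $y\cdot y^{-1}=1$;
- if $i=j=s-1$, the factor is $1$.

So the factor is $y$ exactly when $i>j$, and (10) follows from (9). For any block matrix $\mathbf M$ over $\mathbb F_{q_0}$ we obtain
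$$
\sigma(\mathbf M\langle y\rangle)=\boldsymbol\Pi_1\,\mathbf M\langle y\rangle\,\boldsymbol\Pi_2^{-1}, \tag{11}
$$
where $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ are block diagonal with all diagonal blocks equal to $\boldsymbol\Pi$.

*Step 2: ranks are multiples of $s$.* By (11), the map $\mathbf x\mapsto\boldsymbol\Pi_2^{-1}\sigma(\mathbf x)$ sends the kernel of $\mathbf M\langle y\rangle$ over $\mathbb L$ into itself. Its $s$-th iterate is multiplication by $y^{-1}$. Suppose that this kernel has dimension $u>0$, and let the columns of $\mathbf U$ be a basis. Then $\boldsymbol\Pi_2^{-1}\sigma(\mathbf U)=\mathbf U\mathbf J$ for some $u\times u$ matrix $\mathbf J$. Iterating $s$ times gives
$$
\mathbf J\,\sigma(\mathbf J)\cdots\sigma^{s-1}(\mathbf J)=y^{-1}\mathbf I_u .
$$
Taking determinants and then degrees, we get $s\deg\det\mathbf J=-u$. So $s$ divides $u$. The rank of every twisted block matrix over $\mathbb L$ is thus a multiple of $s$.

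*Step 3: specialization.* Now let $\mathbf M$ be as in the lemma, with $c\le s$ block columns. The matrix $\mathbf M\langle1\rangle$ is obtained from $\mathbf M$ by invertible row and column operations, so its kernel has dimension less than $s$. Setting $y=1$ cannot increase the rank. Hence the kernel of $\mathbf M\langle y\rangle$ also has dimension less than $s$, and by Step 2 it is trivial.

Go through the block rows of $\mathbf M\langle y\rangle$ and keep those that increase the rank. By Step 2, each kept block row increases it by exactly $s$. We obtain $c$ block rows that form a square matrix with determinant $\Delta(y)\ne0$.

Every entry has degree at most one in $y$, and the first row of each block is free of $y$. Hence $\deg\Delta\le c(s-1)<s^2$. By (11), $\sigma(\Delta)=\Delta$, so $\Delta\in\mathbb F_{q_0}[y]$. Since $\theta$ has degree $s^2$ over $\mathbb F_{q_0}$, we conclude that $\Delta(\theta)\neq0$. $\square$

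## Appendix B: Proof of Lemma 4

Put $h=Nt-S$. The matrix $\mathbf V^{(S)}$ generates a Reed–Solomon code, whose dual is a generalized Reed–Solomon code. So there are nonzero constants $\mu_j$ such that
$$
\ker\mathbf V^{(S)}=\bigl\{(\mu_jf(w^j))_{j\in[0:Nts-1]}:\deg f<hs\bigr\}.
$$
Batch $n$ corresponds to the $ts$ points $w^j$ with $j\in[(n-1)ts:nts-1]$.

After padding with zeros, an element of $\ker\mathbf D(\mathbf V)$ is a tuple $(\mathbf a_1,\dots,\mathbf a_K)$ of vectors of length $Nts$. Here $\mathbf a_k$ vanishes on the batches in $\mathcal Z_k$, and all $\mathbf V^{(S)}\mathbf a_k$ are equal. Let $f_k$ be the polynomial that represents $\mathbf a_k-\mathbf a_K\in\ker\mathbf V^{(S)}$, so that $f_K=0$. These polynomials have two properties.

1. If all $f_k$ are zero, then so are all $\mathbf a_k$. Indeed, the $\mathbf a_k$ then coincide, and each batch is stored somewhere.
2. If workers $k$ and $k'$ both store batch $n$, then $f_k-f_{k'}$ vanishes on all points of batch $n$.

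Put $M=hs-N(K-2)$. We show that if all $f_k$ have degree less than $M$, then they are all zero. An element of the kernel is then determined by the coefficients of degree at least $M$ in $f_1,\dots,f_{K-1}$. There are at most $(K-1)N(K-2)$ such coefficients, which proves the lemma.

Suppose, to the contrary, that the $f_k$ have degree less than $M$ and span a space $\mathcal U$ of dimension $d\in[K-1]$. Let $e_n$ be the dimension of the subspace of $\mathcal U$ that vanishes on all points of batch $n$.

*A lower bound on $\sum_ne_n$, following [16].* Choose an ordered basis of $\mathcal U$ among the $f_k$, and let $\mathcal U_i$ be the span of its first $i$ elements. Put
$$
\mathcal T_0=\{k:f_k=0\},\qquad \mathcal T_i=\{k:f_k\in\mathcal U_i\setminus\mathcal U_{i-1}\}\quad(i\in[d]).
$$
These sets partition $[K]$ into $d+1$ nonempty parts.

Suppose that the workers storing batch $n$ meet $c_n$ parts. Choose one such worker from each of these parts, and subtract the polynomial of the lowest part from the others. The $c_n-1$ differences lie in $\mathcal U_i\setminus\mathcal U_{i-1}$ for distinct $i$, so they are independent. By property 2, $e_n\ge c_n-1$. Using (1) and (6), we get
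$$
\sum_ne_n\ \ge\ \sum_{i=0}^d|\mathcal Z_{\mathcal T_i}|-N\ \ge\ (d+1)N-\frac{dS}{t}-N=\frac{dh}{t}. \tag{12}
$$

*An upper bound, following [15].* For a basis $g_1,\dots,g_d$ of $\mathcal U$, let
$$
W(x)=\det\bigl(g_j(w^{i}x)\bigr)_{i\in[0:d-1],\,j\in[d]} .
$$
A change of basis multiplies $W$ by a nonzero constant. Take a basis of monic polynomials with distinct degrees. These degrees are smaller than $Nts\le q_0-1$, the order of $w$. The coefficient of $x^{\sum_j\deg g_j}$ in $W$ is then a nonzero Vandermonde determinant. So $W\ne0$ and $\deg W\le d(M-1)$.

For a batch $n$, take instead a basis in which $e_n$ elements vanish on that batch. For each $j\in[(n-1)ts:nts-d]$, the corresponding $e_n$ columns are divisible by $x-w^j$. Thus $W$ has $ts-d+1\geq1$ roots of multiplicity at least $e_n$ among the points of batch $n$. With (12), this gives
$$
(ts-d+1)\frac{dh}{t}\le d(M-1).
$$
Since $h/t\le N$ and $d-1\le K-2$, we obtain $M-1\ge hs-N(K-2)=M$, a contradiction. $\square$

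## Appendix C: Proof of Theorem 2

Both parts rest on the following lemma.

**Lemma 5.** Fix the storage sets of $K-2$ workers, and let $\mathfrak F$ be a family of at least two subsets of $[N]$ of equal size. Suppose that giving any two distinct members of $\mathfrak F$ to the other two workers yields a placement that satisfies Condition 1, with $d_k=d\ge1$ for these two workers. Suppose also that each such placement has a scheme with load $L^*_{\rm up}$ whose uplink messages and $\Phi(\mathbf v)$ determine each other, for one common map $\Phi$. Then $|\mathfrak F|\le q^{dE/(K-1)}+1$.

*Proof.* Let $\mathbf v$ be uniform, write $\Phi$ for $\Phi(\mathbf v)$, and measure entropy in base $q$. Consider one of the schemes. Worker $k$ can recover $\mathbf v$ from $\mathcal V_k$ and the tuple $\mathbf X_{-k}$ of the other messages, so
$$
(N-r_k)E=H(\mathbf X_{-k}\mid\mathcal V_k)\le\sum_{j\ne k}T_j .
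$$
Summed over $k$, both sides equal $S_0E$. So equality holds for each $k$, and $T_k=d_kE/(K-1)$. Equality also shows that $\mathbf X_{-k}$ is uniform and independent of $\mathcal V_k$. Hence all $K$ messages are independent and uniform, and
$$
I(\Phi;\mathcal V_k)=\sum_jT_j-(N-r_k)E=H(\mathbf X_k).
$$

Let $\mathbf X'$ be a function of $\Phi$ that is also a function of $\mathcal V_k$. Then $H(\mathbf X_k,\mathbf X')\le I(\Phi;\mathcal V_k)=H(\mathbf X_k)$, so $\mathbf X'$ is a function of $\mathbf X_k$. It follows that two workers with the same storage set, in any two of the schemes, send messages that determine each other.

Up to relabeling, we may therefore speak of the message $\mathbf X_{\mathcal Z}$ of a set $\mathcal Z\in\mathfrak F$, and of the messages of the fixed workers. All of these are functions of $\Phi$. Fix a value of the fixed workers' messages, and let $\Omega$ be the set of values of $\Phi$ compatible with it. Put $Q=q^{dE/(K-1)}\geq2$.

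For distinct $\mathcal Z,\mathcal Z'\in\mathfrak F$, the pair $(\mathbf X_{\mathcal Z},\mathbf X_{\mathcal Z'})$ maps $\Omega$ bijectively onto a $Q\times Q$ grid. Fix a point of $\Omega$. For each $\mathcal Z$, exactly $Q-1$ other points share its value of $\mathbf X_{\mathcal Z}$. These sets of points are disjoint for distinct $\mathcal Z$. Hence $|\mathfrak F|(Q-1)\le Q^2-1$. $\square$

*Proof of (a).* Let $r=\lfloor(N-1)/2\rfloor+1$. There are $C=\binom{N-1}{r-1}$ subsets of $[N]$ that have size $r$ and contain batch $1$. If $C\le K-2$, then (4) is trivial. Otherwise let worker 1 store $[2:N]$, and give distinct subsets of this kind to workers $2,\dots,K$. Then
$$
d_2=\dots=d_K=1,\qquad d_1=(K-1)(N-1-r)+1>0,\qquad S_0=(K-1)(N-r)+1 .
$$
Condition 1 holds with equality when $|\mathcal T|=1$. For $|\mathcal T|\ge2$ there are two cases.

- If $1\in\mathcal T$, then $\mathcal Z_{\mathcal T}=[N]$. The left side is zero and the right side is nonnegative.
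- If $1\notin\mathcal T$, then $|\mathcal Z_{\mathcal T}|\ge r+1$. The left side is at most $S_0-K$, and the right side is $S_0-|\mathcal T|$.

All these placements have the same minimum uplink load, so they share one map $\Phi$. Fix the sets of workers $1,\dots,K-2$, and let $\mathfrak F$ consist of the remaining $C-K+3$ subsets. Lemma 5 with $d=1$ gives (4).

*Proof of (b).* Let $r=\lfloor(N-2)/2\rfloor+1\le N-2$. Let $\mathfrak F$ consist of the $\binom{N-2}{r-1}\ge 2$ subsets of size $r+1$ that contain batches $1$ and $2$. Worker 1 stores $[3:N]$, workers 2 and 3 store distinct members of $\mathfrak F$, and workers $4,\dots,K$ store a fixed set of $r$ batches. Then $d_k=(K-1)(r_k-r)$ and $S_0=(K-1)(N-r)$. Condition 1 reads
$$
|\mathcal Z_{\mathcal T}|\ge r+\sum_{k\in\mathcal T}(r_k-r).
$$
This is immediate if $\mathcal T$ contains at most one of the workers $1,2,3$. If $\mathcal T\cap[3]=\{2,3\}$, the right side is $r+2$, and the inequality holds because the two sets differ. In the remaining cases the left side is $N$ and the right side is at most $N$.

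Thus $L^*_{\rm up}=L^*_{\rm down}=N-r$ for all these placements. For uniform $\mathbf v$, the broadcast has entropy at least $(N-r)E$, since worker 4 decodes. It is a function of the uplink messages, whose total length is $(N-r)E$. So the broadcast and the uplink messages determine each other. Lemma 5 applies with $\Phi$ equal to the common broadcast and $d=K-1$, and gives $|\mathfrak F|\le q^E+1$. $\square$

## Appendix D: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Use the notation of Section IV with $t=K-1$ and blocks of size one, and replace $\mathbf B$ by a square matrix of indeterminates of order $N(K-1)$. For a placement satisfying Condition 1 and $S=S_0$, the matrix (7) is square, of order $(K-1)S_0\le N(K-1)^2$. Summing Condition 1 over a partition gives $g=0$ in (2) for the sets of missing columns. By Lemma 2, and since each $\mathbf B_k$ has full column rank, the determinant of (7) is a nonzero polynomial.

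There are at most $2^{NK}$ placements. Step 4 of Algorithm 1 needs at most $2^N$ further minors to be nonzero, each of degree at most $N(K-1)$. The product of all these polynomials is nonzero and has degree less than $q$. It therefore has a non-root over $\mathbb F_q$, at which Algorithm 1 works for all these placements. $\square$

*Proof of Corollary 1.* For any partition $\mathcal Q$, (MDS) gives
$$
\dim\bigcap_{i}\mathcal B_i\ \ge\ \sum_{\mathcal T\in\mathcal Q}\dim\bigcap_{i\in\mathcal T}\mathcal B_i-(|\mathcal Q|-1)Ss\ \ge\ s\Bigl(\sum_{\mathcal T\in\mathcal Q}\Bigl|\bigcap_{i\in\mathcal T}\mathcal P_i\Bigr|-(|\mathcal Q|-1)S\Bigr).
$$
So the dimension is at least $sg$. We prove the reverse inequality by induction on $g\ge0$.

If $g=0$, put $\mathcal Z_i=[n]\setminus\mathcal P_i$. The partition with one part shows that every batch is stored. The other partitions show that $L^*_{\rm up}\le S$. So (6) holds with $t=1$, and (8) gives the claim.

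If $g\ge1$, take a nonzero vector in the generic intersection of Lemma 2. Its unique expansion in the columns indexed by $\mathcal P_1$ involves some column $j$. Deleting $j$ from $\mathcal P_1$ lowers the generic dimension to $g-1$. It lowers $\dim\mathcal B_1$ by $s$, and so it lowers $\dim\bigcap_i\mathcal B_i$ by at most $s$. By induction, the original dimension is at most $s(g-1)+s=sg$.

Finally, a symbol has $s^3\log q_0$ bits, with $s=n(\ell-1)^2$. $\square$
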